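# A Short Proof that Certainty Equivalence is Efficient for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mania, Tu, and Recht showed that a linear quadratic controller designed from estimated dynamics has excess cost quadratic in the estimation error. We give a one-page proof of their theorem for the Linear Quadratic Regulator (LQR). The certainty equivalent controller is exactly optimal on the *true* system for a slightly different cost, and the quadratic rate then follows from the Cauchy–Schwarz inequality. The proof estimates neither the difference of the Riccati solutions nor the difference of the gains. It needs no controllability, and it gives a relative error bound and a range of validity that are sharp up to universal constants in the worst case. The same identity also shortens the proof for the Linear Quadratic Gaussian (LQG) problem.

## 1 Introduction

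Certainty equivalence is the practice of computing the optimal controller for an estimated model and running it, unchanged, on the real system. For LQR, Mania, Tu, and Recht [8] proved that little is lost this way. Parameter errors of size $\varepsilon$ raise the cost by $\mathcal O(\varepsilon^2)$, with explicit problem-dependent constants and on an explicit range of $\varepsilon$.

Their proof, like the later ones we know of [11, 12, 14], follows the error through four stages. It bounds the change in the Riccati solution, then the change in the gain, then the stability and covariance of the perturbed closed loop, and finally the cost. The first stage is the longest. It has been handled by a tracking construction or a fixed point argument [8], and by a differential equation along a path of models [12].

We replace this chain by one lemma, applied twice. Summing the Bellman equation of the model along a trajectory of the true system turns the error in the dynamics into an error in the cost. Minimizing a quadratic cost that is wrong by a factor $1\pm\eta$ loses only a factor $1/(1-\eta^2)$. The only thing we need to know about the model's Riccati solution is that it is not much larger than the true one.

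Section 2 states and proves the LQR theorem in a strengthened form. Section 3 states the extension to LQG, which is proved in Appendix A. Section 4 credits the ideas we use, and Section 5 concludes.

## 2 Main Results for the Linear Quadratic Regulator

With states $x_t\in\mathbb R^n$, inputs $u_t\in\mathbb R^d$, and i.i.d. noise $w_t\sim\mathcal N(0,\sigma_w^2I)$, the LQR problem is

$$
\min_{u_0,u_1,\dots}\ \lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)
\quad\text{s.t.}\quad x_{t+1}=A_\star x_t+B_\star u_t+w_t. \tag{1}
$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_2$ for the $\ell_2$ norm of a sequence, $\underline\sigma$ for the smallest singular value, and $\|x\|_P^2=x^\top Px$. We identify a system with the matrix $M=[A\ \ B]$, and for $z=(x,u)$ we put $c(z)=\|x\|_Q^2+\|u\|_R^2$.

**Assumption 1.** The pair $(A_\star,B_\star)$ is stabilizable and $Q,R\succ0$. We set $\mu=\min\{\underline\sigma(Q),\underline\sigma(R)\}$, so that $c(z)\ge\mu\|z\|^2$.

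We use only the textbook solution of LQR [1; 5, Appendix E]. Suppose that $(A,B)$ is stabilizable, $R\succ0$, and $(Q^{1/2},A)$ is detectable, which is automatic when $Q\succ0$. Then the Riccati equation

$$P=Q+A^\top PA-A^\top PBH^{-1}B^\top PA,\qquad H=R+B^\top PB,$$

has a unique solution $P\succeq0$, and the gain $K=-H^{-1}B^\top PA$ is stabilizing and optimal. After completing the square, the equation reads

$$
c(z)+\|Mz\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2\qquad\text{for all } z=(x,u). \tag{2}
$$

A *trajectory* of $M$ is a square-summable sequence $z_t=(x_t,u_t)$, $t\ge0$, with $x_{t+1}=Mz_t$. Every stabilizing gain has a *cost matrix* $V$: the trajectory it generates from $x_0$ has total cost $\|x_0\|_V^2$, and its average cost under noise is $\sigma_w^2\operatorname{tr}V$. Summing (2) shows that $\|x_0\|_P^2$ is the least cost of any trajectory from $x_0$, and that $K$ attains it. In particular $V\succeq P\succeq Q$.

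Let $(\widehat A,\widehat B)$ satisfy $\|\widehat A-A_\star\|\le\varepsilon$ and $\|\widehat B-B_\star\|\le\varepsilon$. We write $M_\star,P_\star,K_\star$ for the true system and $\widehat M,\widehat P,\widehat K$ for the model. The costs (1) of $K_\star$ and $\widehat K$ on the true system are $J_\star$ and $\widehat J$, and $F_\star=A_\star+B_\star K_\star$. For a square matrix $S$ with spectral radius $\rho(S)$, define

$$
\tau(S,\gamma)=\sup_{k\ge0}\|S^k\|\gamma^{-k},\qquad\text{and, if }\gamma<1,\qquad g(S,\gamma)=\frac{\tau(S,\gamma)^2}{1-\gamma^2}.
$$

Both quantities are at least one, and $\sum_k\|S^k\|^2\le g(S,\gamma)$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\theta:=\varepsilon\|P_\star\|/\mu\le1/12$. Then the model is stabilizable, $\widehat K$ stabilizes the true system, and for $\rho(F_\star)\le\gamma<1$,*

$$
\widehat J-J_\star\le18\,\theta^2\,\min\big\{J_\star,\ \ \sigma_w^2\,d\,\|P_\star\|\,g(F_\star,\gamma)\big\}. \tag{3}
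$$

This contains the main theorem of [8], including its range of validity. To state that theorem, let $\Gamma_\star=1+\max\{\|A_\star\|,\|B_\star\|,\|P_\star\|,\|K_\star\|\}$. Call $(A,B)$ *$(\ell,\nu)$-controllable* if the $n$-th singular value of $[B\ \ AB\ \cdots\ A^{\ell-1}B]$ is at least $\nu>0$.

**Theorem 2** ([8, Theorem 2], with an explicit universal constant). *Let $d\le n$, $Q\succ0$ and $R\succeq I$, and let $(A_\star,B_\star)$ be $(\ell,\nu)$-controllable. Let $\rho\ge\rho(A_\star)$, $\rho(F_\star)\le\gamma<1$, and $\beta=\max\{1,\varepsilon\tau(A_\star,\rho)+\rho\}$. Then*

$$
\widehat J-J_\star\le144\,\sigma_w^2\,d\,\ell^5\,\Gamma_\star^{15}\,\tau(A_\star,\rho)^6\beta^{4(\ell-1)}\,g(F_\star,\gamma)\,\frac{\max\{\|Q\|^2,\|R\|^2\}}{\mu^2}\Big(1+\frac1\nu\Big)^2\varepsilon^2 \tag{4}
$$

*whenever the right side is at most $\sigma_w^2$.*

*Proof.* Controllability implies stabilizability. Dropping factors that are at least one shows that the right side of (4) is at least $144\,\sigma_w^2\,d\,\Gamma_\star\,g(F_\star,\gamma)\,\theta^2$. The hypothesis therefore gives $\theta\le1/12$, and (3) implies (4). ∎

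### 2.1 Comparison to earlier bounds

Take $Q\succeq I$, $R=I$ and $\sigma_w=1$. Simchowitz and Foster [12] bound the gap by $142\|P_\star\|^8$ times the squared Frobenius error, for $\varepsilon\le1/(54\|P_\star\|^5)$. Perdomo et al. [11] work in the range $\varepsilon\le1/(229\|P_\star\|^3)$. Theorem 1 gives the bound $18\|P_\star\|^2\varepsilon^2J_\star$ for $\varepsilon\le1/(12\|P_\star\|)$. The Frobenius bounds can still be smaller when the error has low rank.

**Sharpness.** Let $A_\star=Q=R=1$ and $B_\star=b\downarrow0$. For the model $(1+sb,\,b)$ with $s\ge0$, the number $p=b\widehat P$ solves $p^2=1+(2s+b+s^2b)p$. Hence $p$ and $-\widehat K$ both tend to $s+\sqrt{1+s^2}$. Since $\widehat J=\sigma_w^2(1+\widehat K^2)/(1-(1+b\widehat K)^2)$, we get

$$\theta\to s,\qquad \widehat J/J_\star\to\sqrt{1+s^2}.$$

So the relative gap can be of order $\theta^2$. The model $(1,-b)$ has $\theta\to2$, and its gain $-K_\star$ destabilizes the true system. So the range of $\theta$ is also sharp up to a constant.

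**The meta theorem.** An intermediate result, [8, Theorem 1], bounds the gap by $200\sigma_w^2d\,\Gamma_\star^9\,g(F_\star,\gamma)f^2$ for $f\ge\max\{\varepsilon,\|\widehat P-P_\star\|\}$, provided this bound is below $\sigma_w^2$. For $Q,R\succeq I$, it follows from (3) exactly as Theorem 2 did.

That statement needs some lower bound on $Q$. Take $A_\star=1+s$ and $\widehat A=\widehat B=B_\star=R=1$, with $s>0$ small, and let $Q\downarrow0$. Then $P_\star\to2s+s^2$, $F_\star\to1/(1+s)$, and $\widehat P,\widehat K\to0$. With $f=3s$ and $\gamma=F_\star$ the bound is $\mathcal O(s)\sigma_w^2$, yet $\widehat K$ is not stabilizing. Theorem 2 is unaffected.

### 2.2 Proof of Theorem 1

The following lemma describes what happens when the optimal gain of one system is run on another.

**Lemma 1.** *Let $M$ be stabilizable, with Riccati solution $P$ and optimal gain $K$. Suppose that $\|M-M'\|\le\delta$ and $(2\delta+\delta^2)\|P\|\le\eta\mu$ for some $\eta<1$. Then $K$ stabilizes $M'$. If $V$ is the cost matrix of $K$ on $M'$ and $P'$ is the Riccati solution of $M'$, then*

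$$\text{(a)}\quad(1-\eta)V\preceq P,\qquad\qquad\text{(b)}\quad(1-\eta^2)V\preceq P'.$$

*Proof.* Put $D=M-M'$.

(a) For $z=(x,Kx)$, identity (2) gives $\|Mz\|_P^2=\|x\|_P^2-c(z)\le\|x\|_P^2$. Hence

$$
\|M'z\|_P^2\le\|Mz\|_P^2+2\|x\|_P\|Dz\|_P+\|Dz\|_P^2\le\|x\|_P^2-(1-\eta)c(z).
$$

Summing along the closed loop of $K$ on $M'$ gives $(1-\eta)\sum_tc(z_t)\le\|x_0\|_P^2$ for every $x_0$. This proves both stability and (a).

(b) On the trajectories of $M'$, define two symmetric bilinear forms,

$$
\langle z,h\rangle_c=\sum_tz_t^\top\operatorname{diag}(Q,R)\,h_t,\qquad
E(z,h)=\sum_tz_t^\top\big(M^\top PM-M'^\top PM'\big)h_t .
$$

Thus $\|z\|_c^2:=\langle z,z\rangle_c$ is the total cost of $z$. The matrix in $E$ equals $D^\top PM'+M'^\top PD+D^\top PD$. Since $M'z_t$ is the state component of $z_{t+1}$, every trajectory satisfies $\|M'z\|_2\le\|z\|_2$. By Cauchy–Schwarz,

$$
|E(z,h)|\le(2\delta+\delta^2)\|P\|\,\|z\|_2\|h\|_2\le\eta\,\|z\|_c\|h\|_c. \tag{5}
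$$

Now sum (2) along a trajectory of $M'$, using $x_{t+1}=M'z_t$:

$$
\|z\|_c^2+E(z,z)=\|x_0\|_P^2+\sum_t\|u_t-Kx_t\|_H^2. \tag{6}
$$

So $K$ is exactly optimal on $M'$ for the modified cost on the left.

Fix $x_0$. Let $z$ be the trajectory of $M'$ that $K$ generates from $x_0$, and let $z+h$ be the trajectory of $M'$ from $x_0$ with the least unmodified cost. For every real $s$, the sequence $z+sh$ is a trajectory from $x_0$, and by (6) its modified cost is least at $s=0$. Hence $\langle z,h\rangle_c=-E(z,h)$, and (5) gives

$$
\|x_0\|_{P'}^2=\|z+h\|_c^2\ \ge\ \|z\|_c^2-2\eta\|z\|_c\|h\|_c+\|h\|_c^2\ \ge\ (1-\eta^2)\|z\|_c^2=(1-\eta^2)\|x_0\|_V^2. \qquad∎
$$

We now prove the theorem. Since $P_\star\succeq Q$, we have $\varepsilon\le\theta\le1/12$. Thus $\delta=\sqrt2\,\varepsilon$ bounds $\|\widehat M-M_\star\|$ and satisfies $2\delta+\delta^2\le3\varepsilon$.

Apply Lemma 1(a) to $(M,M')=(M_\star,\widehat M)$ with $\eta=1/4$. It shows that the model is stabilizable and that $\widehat P\preceq\frac43P_\star$.

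We may therefore apply Lemma 1(b) to $(M,M')=(\widehat M,M_\star)$ with $\eta=4\theta\le1/3$. It shows that $\widehat K$ stabilizes the true system, with a cost matrix $V$ satisfying

$$
0\preceq X:=V-P_\star\preceq\frac{\eta^2}{1-\eta^2}P_\star\preceq18\,\theta^2P_\star .
$$

As $\widehat J-J_\star=\sigma_w^2\operatorname{tr}X$, this is the first bound in (3).

For the second bound, let $Y=X-F_\star^\top XF_\star\preceq X$. If $\widehat Kx=K_\star x$, then from $x$ both controllers pay the same stage cost and move to $F_\star x$, so $x^\top Yx=0$. Such $x$ form a subspace of codimension at most $d$. Hence $Y$ has at most $d$ positive eigenvalues, each at most $\|X\|$, and

$$
\operatorname{tr}X=\sum_{t\ge0}\operatorname{tr}\big((F_\star^t)^\top YF_\star^t\big)\le d\,\|X\|\sum_{t\ge0}\|F_\star^t\|^2\le18\,\theta^2\,d\,\|P_\star\|\,g(F_\star,\gamma). \qquad∎
$$

## 3 Main Results for the Linear Quadratic Gaussian Problem

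In LQG the controller sees only past values of $y_t=C_\star x_t+v_t$, where $v_t\sim\mathcal N(0,\sigma_v^2I)$ is independent noise. The stage cost is $\|y_t\|_Q^2+\|u_t\|_R^2$.

Let $P_\star,K_\star$ solve LQR for $(A_\star,B_\star,C_\star^\top QC_\star,R)$. Let $L_\star$ be the steady-state Kalman predictor gain, with the sign convention that makes $A_\star-L_\star C_\star$ stable. The optimal controller applies $K_\star$ to the Kalman prediction of the state. The certainty equivalent controller is

$$
\hat x_{t+1}=\widehat A\hat x_t+\widehat Bu_t+\widehat L(y_t-\widehat C\hat x_t),\qquad u_t=\widehat K\hat x_t, \tag{7}
$$

where $\widehat K$ is the LQR gain of $(\widehat A,\widehat B,\widehat C^\top Q\widehat C,R)$. As in [8], we assume that $\widehat A,\widehat B,\widehat C,\widehat L$ are within $\varepsilon$ of the true matrices after an orthogonal change of state coordinates. Put

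$$
N_\star=\begin{bmatrix}A_\star+B_\star K_\star&B_\star K_\star\\0&A_\star-L_\star C_\star\end{bmatrix},\qquad
\Lambda=\max\{\|A_\star\|,\|B_\star\|,\|C_\star\|,\|K_\star\|,\|L_\star\|,\|P_\star\|\}.
$$

Fix $\rho(N_\star)<\gamma<1$, and set $g=g(N_\star,\gamma)$, $q=\max\{1,\|Q\|\}$ and $\sigma=\max\{\sigma_w,\sigma_v\}$.

**Theorem 3.** *Let $(A_\star,B_\star)$ be stabilizable and $(C_\star,A_\star)$ observable, with $Q\succ0$, $R\succeq I$ and $P_\star\succeq I$. If $\varepsilon\le(2^{11}q\Lambda^5g^2)^{-1}$, then the controller (7) is well defined and stabilizing, and its cost satisfies*

$$
\widehat J-J_\star\le\mathcal O(1)\,\sigma^2\,\frac{d}{\underline\sigma(R)}\,q^2\Lambda^{14}g^4\,\varepsilon^2,
$$

*where $\mathcal O(1)$ is a universal constant.*

Theorem 4 of [8] assumes $\varepsilon\le(\|Q\|(1+\Lambda)^{11}g^2)^{-1}$ and bounds the gap by

$$
\mathcal O(1)\,\sigma^2\,\frac{\operatorname{tr}(C_\star^\top QC_\star)+\operatorname{tr}R}{\underline\sigma(R)^2}\,\|Q\|^2(1+\Lambda)^{26}g^5\varepsilon^2 .
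$$

Since $1+\Lambda\ge2\sqrt\Lambda\ge2$ and $\operatorname{tr}R\ge d\,\underline\sigma(R)$, Theorem 3 implies this statement with $q$ in place of $\|Q\|$.

The statement cannot hold with $\|Q\|$ itself when $Q$ is small. For $A_\star=2$, $B_\star=C_\star=R=1$ and $Q\downarrow0$, both $\Lambda$ and $g$ stay bounded. The condition on $\varepsilon$ would then allow $\widehat L=0$, a controller that ignores the output of an unstable system.

## 4 Related Work

The quadratic rates proved here are due to Mania, Tu, and Recht [8]. Their proof of Theorem 2 passes through five lemmas, two propositions and the meta theorem, and uses the cost difference formula of Fazel et al. [2]. Simchowitz and Foster [12] already removed controllability, using their self-bounding ODE method, which Perdomo et al. [11] extended to infinite dimensions. Vignola, Zeilinger, and Lee [14] follow the route of [8] for semidefinite costs. Newton, Balzano, and Seiler [10] bound $\|\widehat P-P_\star\|$ by running each optimal gain on the other system and comparing $\mathcal H_2$ norms. That gives another proof of the first of the four stages.

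The ingredients of Lemma 1 have precedents. Part (a) is the standard Lyapunov argument of relaxed dynamic programming [4]. Moldenhauer et al. [9] apply it to nonlinear model mismatch and also exchange the roles of plant and model, but their bounds are not quadratic in the mismatch. Identity (6) is an inverse optimality statement in the tradition of Kalman [6]. Gros and Zanon [3] absorb model error into the stage cost in the opposite direction, to make a wrong model produce the true optimal policy. The last step of part (b) is a form of the Kantorovich inequality. It is familiar in statistics as the fact that slightly wrong weights cost only a second-order loss of efficiency [13]. We have not seen these ideas combined to prove the fast rate.

For LQG, the cost identity in Appendix A is classical. Lee et al. [7] use it, with the same closed-loop coordinates as ours, to compute the Hessian of the excess cost.

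## 5 Conclusion

Along trajectories, an error in the dynamics acts as a relative error of order $\varepsilon\|P_\star\|/\mu$ in the cost. Least squares is insensitive to such errors to first order, and this is enough to prove the fast rate for LQR. Our LQG proof still needs a bound on the gain error, and we do not expect its exponents to be sharp. A version of Lemma 1 for output feedback might improve them.

## Appendix A: Proof of Theorem 3

An orthogonal change of coordinates preserves the norms and the law of the noise, so we take it to be the identity. We drop the stars and write $\Delta_A=\widehat A-A$, and likewise for $B,C,L,K$. Note that $q,\Lambda,g\ge1$ and $\varepsilon\le2^{-11}$.

**Matrix powers.** Let $S$ be $N$ or one of its diagonal blocks. Then $\|S^t\|\le\|N^t\|$, so $\sum_t\|S^t\|\le2g$ and $\sum_t\|S^t\|^2\le g$. If $\|\Delta\|\le1/(4g)$, then

$$
\sum_t\|(S+\Delta)^t\|\le4g,\qquad\sum_t\|(S+\Delta)^t\|^2\le4g. \tag{8}
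$$

To see this, apply Young's convolution inequality to $(S+\Delta)^t=S^t+\sum_{k<t}S^{t-1-k}\Delta(S+\Delta)^k$. On any finite horizon, the $\ell_1$ or $\ell_2$ norm of the sequence $\|(S+\Delta)^t\|$ is at most that of $\|S^t\|$ plus half of itself.

In particular, (8) holds for $\widehat A+\widehat BK$ and $\widehat A-L\widehat C$. The model is therefore stabilizable and detectable, and $\widehat K$ is well defined.

**The gain.** We claim that

$$
\|H\Delta_K\|\le96\,q\Lambda^4g\,\varepsilon. \tag{9}
$$

Identity (6) and the first inequality in (5) do not need a definite state cost. Apply them with $M'=\widehat M$ and state cost $C^\top QC$, and use $\|\widehat C^\top Q\widehat C-C^\top QC\|\le3q\Lambda\varepsilon$. With $a_t=u_t-Kx_t$, the model's cost of a model trajectory $z$ is then

$$
\|x_0\|_P^2+\sum_t\|a_t\|_H^2+G(z,z),
$$

where $G$ is a symmetric bilinear form with $|G(z,h)|\le\alpha\|z\|_2\|h\|_2$ and $\alpha=6q\Lambda\varepsilon$.

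For $b\in\ell_2$, let $h(b)$ be the model trajectory from $0$ with $u_t=Kx_t+b_t$. By (8),

$$\|h(b)\|_2\le\big(\sqrt2\Lambda\cdot4g\,\|\widehat B\|+1\big)\|b\|_2\le7\Lambda^2g\,\|b\|_2 .$$

If $b$ is supported at time $0$, the second sum in (8) gives instead $\|h(b)\|_2\le4\Lambda^2\sqrt g\,\|b_0\|$.

Let $z$ be the model trajectory that $\widehat K$ generates from a unit vector $x_0$. It minimizes the model's cost, so

$$
\sum_ta_t^\top Hb_t=-G(z,h(b))\qquad\text{for all }b\in\ell_2. \tag{10}
$$

Taking $b=a$ and using $H\succeq I$ gives $\|a\|_2\le7\alpha\Lambda^2g\|z\|_2$. Hence $\|h(a)\|_2\le49\alpha\Lambda^4g^2\|z\|_2\le\|z\|_2/4$.

The trajectory $z-h(a)$ is the one generated by $K$, so by (8) its norm is at most $3\Lambda\sqrt g$. Thus $\|z\|_2\le4\Lambda\sqrt g$. Taking $b$ supported at time $0$ in (10) now gives $\|Ha_0\|\le16\alpha\Lambda^3g$. Since $a_0=\Delta_Kx_0$, this proves (9). In particular $\|\widehat K\|\le2\Lambda$, and clearly $\|\widehat L\|\le2\Lambda$.

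**Stability.** Alongside (7), run the true Kalman predictor $\bar x_{t+1}=A\bar x_t+Bu_t+Le_t$, where $e_t=y_t-C\bar x_t$. Its error and its innovations $e_t$ do not depend on the inputs:

$$
x_{t+1}-\bar x_{t+1}=(A-LC)(x_t-\bar x_t)+w_t-Lv_t,\qquad e_t=C(x_t-\bar x_t)+v_t. \tag{11}
$$

With $s_t=\hat x_t-\bar x_t$, substitution gives

$$
\begin{aligned}
\bar x_{t+1}&=(A+BK)\bar x_t+BKs_t+B\Delta_K\hat x_t+Le_t,\\
s_{t+1}&=(A-LC)s_t+\zeta_t,\qquad \zeta_t:=(\Delta_A+\Delta_B\widehat K-\widehat L\Delta_C)\hat x_t+\Delta_L(e_t-Cs_t).
\end{aligned}
$$

So $\xi_t=(\bar x_t,s_t)$ obeys $\xi_{t+1}=(N+\Delta)\xi_t+(Le_t,\Delta_Le_t)$, where by (9)

$$
\|\Delta\|\le\sqrt2\,\big(\Lambda\|\Delta_K\|+5\Lambda\varepsilon\big)+\Lambda\varepsilon\le144\,q\Lambda^5g\,\varepsilon\le\frac1{4g}.
$$

By (8), $N+\Delta$ is stable. Together with (11), this shows that the closed loop is stable.

**The cost.** We may compute the average cost in the stationary regime. There the innovations of the Kalman predictor are white [5]. The pair $(\bar x_t,u_t)$ is a linear function of earlier innovations, so it is uncorrelated with $e_t$. Taking expectations in (2) at $(\bar x_t,u_t)$ and using stationarity gives

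$$
\widehat J=\mathbb E\|e_t\|_Q^2+\mathbb E\|Le_t\|_P^2+\mathbb E\|u_t-K\bar x_t\|_H^2 .
$$

The optimal controller has $u_t=K\bar x_t$, so the first two terms add up to $J_\star$.

For a stationary process, write $[\xi]=\|\mathbb E\,\xi_t\xi_t^\top\|^{1/2}$. This satisfies the triangle inequality and $[S\xi]\le\|S\|[\xi]$. Let $\lesssim$ hide universal constants. Both (11) and the recursion for $\xi$ are driven by white noise, so the bounds on sums of squared powers give

$$[e]\lesssim\sigma\Lambda^2\sqrt g,\qquad[\xi]\lesssim\Lambda\sqrt g\,[e]\lesssim\sigma\Lambda^3g.$$

The recursion for $s$ then gives $[s]\le2g\,[\zeta]\lesssim\sigma\Lambda^4g^2\varepsilon$.

Finally, $H(u_t-K\bar x_t)=H\Delta_K\hat x_t-B^\top PA\,s_t$. By (9) and the bounds above, $[H(u-K\bar x)]\lesssim\sigma q\Lambda^7g^2\varepsilon$. Since $H\succeq R$,

$$
\widehat J-J_\star=\mathbb E\|u_t-K\bar x_t\|_H^2\le\frac d{\underline\sigma(R)}\,[H(u-K\bar x)]^2\lesssim\sigma^2\frac d{\underline\sigma(R)}\,q^2\Lambda^{14}g^4\varepsilon^2. \qquad∎
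$$
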